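# The Exact Law of Minimum-Norm Matrix Factorization under Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for minimum-norm matrix factorization assume that the factor is wide enough for the convex relaxation to be tight. This work asks how likely that assumption is to hold for Gaussian measurements with independent labels.

We find that this random problem is exactly solvable, for every dimension $d$ and every number $m$ of measurements. Draw one Gaussian symmetric matrix. Place a mark on each eigenvalue and a uniformly random mark between each pair of eigenvalues. The rank of the optimal solution is distributed as the number of eigenvalues at or above the $m$-th largest mark. The same construction gives the joint law of the primal solution and its dual slack matrix.

Two limit laws follow. When $m\asymp d^{1/3}$, the rank and the optimal value are governed by explicit functionals of the Airy point process. From there up to the feasibility threshold $d^2/4$, the rank is asymptotically normal, with an explicit center $r$ and a variance of only $\pi^{-2}\log r$.

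**Index Terms:** Burer–Monteiro factorization, over-parametrization, random semidefinite programs, Gaussian orthogonal ensemble, Kac–Rice formula.

## I. Introduction

Interpolating data with a factor of least norm is a basic model in low-rank matrix recovery and in the study of weight decay. For a linear operator $\mathcal A$ from symmetric $d\times d$ matrices to $\mathbb R^m$ and a vector $b\in\mathbb R^m$, the problem reads
$$\min_{U\in\mathbb R^{d\times p}}\|U\|_F^2\quad\text{subject to}\quad \mathcal A(UU^\top)=b. \tag{factor}$$
Eftekhari [1] studies (factor) in the over-parametrized regime $p\gtrsim m/d$, assuming that it has the same optimal value as its convex relaxation
$$\min_{X\succeq0}\ \operatorname{tr}X\quad\text{subject to}\quad\mathcal A(X)=b. \tag{SDP}$$
In that case we call the relaxation *tight*. We omit the auxiliary bound on $\|U\|$ used in [1], which is inactive once it is large.

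**In short.** For Gaussian $\mathcal A$ and an independent $b$, we determine the probability that the relaxation is tight at every width $p$. We do so by finding the exact distribution of the solution of (SDP).

### A. The Critical Width

The smallest width at which the relaxation is tight is the smallest rank of a solution of (SDP). Pataki's lemma [2] bounds this critical width by $\sqrt{2m}$. For that reason, the experiment in [1] with Gaussian $\mathcal A$ and $b$ uses $p=\lceil\sqrt{2m}\rceil$.

Most of the regime opened up by [1] lies between $m/d$ and $\sqrt{2m}$, where tightness is a random event. To understand that event we need the distribution of the critical width, and not just its order of magnitude.

### B. Scope and Contributions

A matrix from the Gaussian orthogonal ensemble (GOE) is a symmetric matrix $Z$ with density proportional to $\exp(-d\|Z\|_F^2/4)$. Its spectrum approximately fills $[-2,2]$.

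**Theorem 1 (Simplified main result, Theorem 10).** *Let $\mathcal A$ consist of $m\le d(d+1)/2$ independent GOE matrices, and let $b\ne0$ be independent of $\mathcal A$. Let $z_1>\dots>z_d$ be the eigenvalues of one GOE matrix. Given these, draw independent marks $\zeta_{ij}$, uniform on $[z_j,z_i]$, for all $i\le j$. Then, for $1\le p<d$,*
$$\mathbb P\big(\text{(SDP) is feasible and tight at width }p\big)=\mathbb P\big(\text{at least $m$ marks exceed }\max(z_{p+1},0)\big).$$

This identity has no error term. As $d\to\infty$, it yields three regimes (Theorems 13 and 14).

1. If $m\ll d^{1/3}$, a single column suffices with high probability.
2. If $m\sim\tau d^{1/3}$, the critical width remains random. For example, a single column suffices with the limiting probability that the first gap of the Airy process exceeds $\tau$.
3. For larger $m$, up to the feasibility threshold, the critical width is normal around an explicit number $r$, with standard deviation $\sqrt{\log r}/\pi$. When $m\ll d^2$, we have $r\approx0.932\,(m^3/d)^{1/5}$.

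As a by-product, Remark 15 shows that the main theorem of [1] needs an additional hypothesis, even for Gaussian measurements.

**Technical novelty.** The Kac–Rice formula expresses the law of the solution as an integral that does not resemble a GOE average. Two exact transformations turn it into one. The first rescales the primal variable by means of the Poisson kernel. The second removes the remaining weight by translating the leading eigenvalues.

### C. Approach and Organization of the Paper

Section III sets up the problem. Section IV studies the marks and identifies their law with a measure $\nu$. Section V shows that the optimality conditions of (SDP) produce the same measure. The main result follows in Section VI, and the limit laws in Section VII. Longer proofs are in the appendices.

## II. Related Work

The distribution of the rank of a random semidefinite program was examined numerically in [3], [4]. The closest earlier result is due to Amelunxen and Bürgisser [5]. For a Gaussian *cost* matrix, they express the rank probabilities as integrals related to Mehta's integral, using the curvature measures of the semidefinite cone. The decomposition of the Vandermonde determinant in our Lemma 6 comes from that theory. Their formula does not cover the deterministic cost in (SDP). The location $d^2/4$ of the feasibility threshold is also known from conic integral geometry [6].

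When $m\asymp d^2$, replica, message-passing and dynamical mean-field analyses describe the limiting spectra of related minimizers by thresholding a Gaussian matrix at a deterministic level [7]–[9]. The leading order of our center $r$ is what this picture suggests. Such descriptions concern proportions of eigenvalues, whereas the fluctuations found here involve about $\sqrt{\log d}$ of them.

Ranks of random programs with unit-diagonal constraints are studied in [11], [12]. The exponent $2/5$ predicted for that model by Hastings [10] agrees with ours at $m=d$. We are not aware of an earlier limit law for the fluctuations of the rank in any of these models.

Absorbing a Kac–Rice determinant into a larger GOE matrix is an idea from [13], [14], where one eigenvalue is added. Here we add as many eigenvalues as the solution has rank. Lastly, the conditional mean of the number of marks above a level is the divergence of eigenvalue soft-thresholding, familiar from unbiased risk estimation [15].

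## III. Random Problem and Target

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product, and put $D=d(d+1)/2$. For $H\in\mathbb S$, write $H=H_+-H_-$ for its decomposition into positive and negative parts. We write $\mathcal A(X)=(\langle A_l,X\rangle)_{l\le m}$ and $\mathcal A^*(\lambda)=\sum_l\lambda_lA_l$.

**Assumption 2 (Gaussian measurements).** We have $1\le m\le D$. The matrices $A_l$ are independent GOE matrices, and $b\ne0$ is independent of them.

This assumption is in force throughout. The optimality conditions of (SDP) are
$$\mathcal A(X)=b,\qquad S=I_d-\mathcal A^*(\lambda),\qquad X,S\succeq0,\qquad XS=0. \tag{1}$$

**Lemma 3 (Regularity).** *Almost surely, either (SDP) is infeasible, or (1) has exactly one solution $(\bar X,\bar S,\bar\lambda)$. In the latter case, $\bar X$ is the only minimizer and $\bar X-\bar S$ is invertible.*

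*The probability of feasibility and the law of*
$$\hat X:=\bar X/\operatorname{tr}\bar X,\qquad \bar S,\qquad \bar\mu:=1/\|\bar\lambda\|_2,\qquad \bar v:=\|b\|_2/\operatorname{tr}\bar X$$
*do not depend on the law of $b$.*

*Proof.* Rotating $(\mathcal A,b)$ in $\mathbb R^m$, or multiplying $b$ by a positive number, changes none of these properties or quantities. The law of $\mathcal A$ is rotation invariant. This proves the second claim and lets us take $b$ standard Gaussian.

Almost surely, $\mathcal A$ is surjective and $b$ avoids the boundary of the convex cone $\{\mathcal A(X):X\succeq0\}$. Feasibility then implies strict feasibility. The dual is strictly feasible at $\lambda=0$.

By [3], for almost all data $(\mathcal A,b,C)$, a strictly feasible primal–dual pair with cost $C$ has unique and strictly complementary solutions. By Fubini's theorem, some $C\succ0$ has this property for almost all $(\mathcal A,b)$. Congruence by $C^{-1/2}$ preserves null sets and transfers the property to $C=I_d$. ∎

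Let $\bar r=\operatorname{rank}\bar X$, with $\bar r=\infty$ if (SDP) is infeasible. Since (factor) attains its minimum when feasible, the relaxation is feasible and tight exactly when $p\ge\bar r$.

> **Target 4.** Determine the law of $\bar r$ and, more generally, the joint law of $(\bar X,\bar S)$.

## IV. Marks

**Definition 5 (Marks).** Let $Z$ be a GOE matrix with eigenvalues $z_1>\dots>z_d$. Given $Z$, let $\zeta_{ij}$, for $i\le j$, be independent and uniform on $[z_j,z_i]$. In particular, $\zeta_{ii}=z_i$. Let $\mu$ be the $m$-th largest of these $D$ marks, and let $J(u)$ be the number of marks exceeding $u$.

Suppose that $H=Z-uI_d$ has positive eigenvalues $x_i=z_i-u$ for $i\le k$ and negative eigenvalues $-s_j=z_j-u$ for $j>k$. The probability $w_{ij}=\mathbb P(\zeta_{ij}>u\mid Z)$ equals one if $j\le k$ and zero if $i>k$. For the *mixed* pairs $i\le k<j$, it equals $x_i/(x_i+s_j)$. Therefore
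$$q(H):=\mathbb P(J(u)=m\mid Z)=\sum_{|\mathcal I|=m}w_{\mathcal I},\qquad w_{\mathcal I}:=\prod_{(i,j)\in\mathcal I}w_{ij}\prod_{(i,j)\notin\mathcal I}(1-w_{ij}), \tag{2}$$
where $\mathcal I$ ranges over sets of pairs $i\le j$.

**Lemma 6 (Homogeneity).** *The measure $q(H)\,dH$ on $\mathbb S$ is homogeneous of degree $m$ in $H_+$ and of degree $D-m$ in $H_-$. In particular, with $T=\operatorname{tr}H_+$, it is the product of $T^{m-1}dT$ and a measure on the pairs $(H_+/T,H_-)$.*

*Proof.* Let $\Delta$ denote the absolute Vandermonde determinant. In eigenvalue and eigenvector coordinates, Weyl's integration formula gives
$$q(H)\,dH=c_d\,\Delta(x)\Delta(s)\,e(x,s)\,dx\,ds\,dO. \tag{3}$$
Here $e(x,s)$ is the coefficient of $t^{\,m-k(k+1)/2}$ in $\prod_{i\le k<j}(tx_i+s_j)$. The total degree in $x$, including $dx$, is
$$\tfrac{k(k-1)}2+\Big(m-\tfrac{k(k+1)}2\Big)+k=m.$$
The total degree in $(x,s)$ is $D$. ∎

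One more random variable is needed to describe $\bar X$.

**Definition 7 (Lift).** On the event $\mu>0$, let $\Pi$ be the spectral projector of $Z$ onto $[\mu,\infty)$. Draw an independent exponential variable $E$ of mean one. Set $Z^\uparrow=Z+t\Pi$, where $t>0$ solves
$$\tfrac d4\big(\|Z+t\Pi\|_F^2-\|Z\|_F^2\big)=E.$$

The lift is small, since $t\le2E/(dz_1)$.

**Lemma 8 (Law of the lift).** *The law of $(Z^\uparrow,\mu)$, restricted to the event $\mu>0$, is*
$$\nu(dZ,du):=\frac d2\Big(\sum_{z_i>u}z_i\Big)\,q(Z-uI_d)\,\mathbb P_{\rm GOE}(dZ)\,du,\qquad u>0. \tag{4}$$

*Proof.* Multiply $Z$ and $u$ by $\sqrt{d/2}$. The GOE becomes the standard Gaussian measure on $\mathbb S$, and the factor $d/2$ disappears from (4). The eigenvectors are Haar distributed and independent of the rest under both measures, so we consider only eigenvalues.

Fix $k\ge1$ and consider the event $z_k\ge\mu>z_{k+1}$, where $z_{d+1}=-\infty$. We use the coordinates
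$$u=\mu,\qquad a=x_k\ge0,\qquad y_i=x_i-x_k\ \ (i<k),\qquad s.$$
With $(u,y,s)$ fixed, write $e(a)$ for $e(x,s)$ and $g(a)$ for $\exp(-\|z\|_2^2/2)$. The factor $\Delta(x)\Delta(s)$ does not depend on $a$.

Put $\ell=m-k(k+1)/2$. Given $Z$, there are two ways for the event to occur.

- We have $\mu=z_k$ when exactly $\ell$ mixed marks exceed $z_k$. This has probability $e(0)/\prod(x_i+s_j)$.
- We have $\mu=u\in(z_{k+1},z_k)$ when one mixed mark equals $u$ and exactly $\ell-1$ others exceed it. The mark $\zeta_{ij}$ has density $1/(x_i+s_j)$. By the product rule, the resulting density of $\mu$ is $e'(a)/\prod(x_i+s_j)$.

The density of the eigenvalues is $c\,\Delta(x)\Delta(s)\,g(a)\prod(x_i+s_j)$, and our coordinates have unit Jacobian in both cases. Before the lift, the law is thus
$$c\,\Delta(x)\Delta(s)\,g(a)\,\big[e(0)\,\delta_0(da)+e'(a)\,da\big]\,dy\,ds\,du .$$

Since $u>0$, the function $g$ is decreasing. The lift replaces $a$ by a point $a'>a$ with conditional density $-g'(a')/g(a)$. After the lift, the density is therefore
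$$-c\,\Delta(x)\Delta(s)\,g'(a')\Big[e(0)+\int_0^{a'}e'(a)\,da\Big]=-c\,\Delta(x)\Delta(s)\,g'(a')\,e(a').$$
Finally, $-g'=(z_1+\dots+z_k)\,g$. By (3), this is the density of $\nu$. ∎

## V. Counting the Optimal Solutions

We now return to (SDP) and find the measure $\nu$ a second time.

**Proposition 9 (Law of the optimality conditions).**

*(i) For every measurable $\psi\ge0$,*
$$\mathbb E\big[\psi(\hat X,\bar S,\bar\mu);\ \bar r<\infty\big]=\int\psi\Big(\frac{(Z-uI_d)_+}{\operatorname{tr}(Z-uI_d)_+},\ (I_d-Z/u)_+,\ u\Big)\,\nu(dZ,du).$$

*(ii) Put $\kappa=\|\hat X\|_F$. Then $\bar v^2=\bar\mu^2+2\kappa^2\eta/d$, where $\eta=0$ if $m=1$. If $m\ge2$, the conditional density of $\eta>0$ given $(\hat X,\bar S,\bar\mu)$ is proportional to*
$$\eta^{(m-3)/2}e^{-\eta/2}\,\big(m-1+(\bar r\kappa^2-1)\eta\big)\Big(1+\frac{2\kappa^2\eta}{d\bar\mu^2}\Big)^{-m/2}. \tag{5}$$

*Proof sketch.* With $X=H_+$ and $S=H_-$, the conditions (1) become $D+m$ Gaussian equations in $(H,\lambda)$. By Lemma 3, they have at most one solution. The Kac–Rice intensity of their zeros is therefore the law of that solution. Expanding the Jacobian by the Cauchy–Binet formula produces the weights $w_{\mathcal I}$ of (2). Lemma 6 then lets us integrate over $\operatorname{tr}X$ separately, and this one-dimensional integral can be exchanged for a Gaussian one. The full proof is in Appendix A.

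## VI. Main Result

Lemma 8 and Proposition 9 together achieve Target 4. In combining them, note that the lift does not change the eigenvalues of $Z$ below $\mu$.

**Theorem 10 (Main result).** *Under Assumption 2, (SDP) is feasible with probability $\mathbb P(\mu>0)$. The law of $(\hat X,\bar S,\bar\mu)$ given feasibility equals the law of*
$$\Big(\frac{(Z^\uparrow-\mu I_d)_+}{\operatorname{tr}(Z^\uparrow-\mu I_d)_+},\ \ (I_d-Z/\mu)_+,\ \ \mu\Big)$$
*given $\mu>0$. In particular, $\bar r$ corresponds to $\#\{i:z_i\ge\mu\}$. The optimal value is $\|b\|_2/\bar v$, with $\bar v$ as in Proposition 9(ii).*

The event $\bar r\le p$ thus corresponds to $\mu>\max(z_{p+1},0)$, which proves Theorem 1.

**Remark 11 (One matrix carries both solutions).** Up to a common shift and scale, the nonzero eigenvalues of $\bar X$ are the leading eigenvalues of a GOE matrix. The remaining eigenvalues of the same matrix give $\bar S$. Equivalently, $\mathcal A^*(\bar\lambda)/\|\bar\lambda\|_2$ is distributed as $Z$ with its spectrum capped at $\mu$. One can therefore sample $(\hat X,\bar S)$ from a single eigendecomposition, without generating $\mathcal A$ or solving (SDP).

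**Remark 12 (Pataki's inequalities and monotonicity).** If $z_k\ge\mu>z_{k+1}$, all marks with $j\le k$ are at least $\mu$, and all marks with $i>k$ are below it. Hence
$$\tfrac{k(k+1)}2\le m\le D-\tfrac{(d-k)(d-k+1)}2,$$
which are the rank inequalities of [2], [3]. Moreover, the marks do not depend on $m$. Theorem 1 therefore shows that $\mathbb P(\bar r\le p)$ is nonincreasing in $m$ for all $d$ and $p$.

## VII. Limit Laws

In this section, $d\to\infty$ and $m=m(d)$. Let $a_1>a_2>\cdots$ be the points of the GOE Airy process, which is the limit in law of $d^{2/3}(z_i-2)$. Put
$$G_p=\sum_{i\le p}(a_i-a_{p+1}).$$

**Theorem 13 (Airy regime).** *Suppose that $m/d^{1/3}\to\tau\in[0,\infty)$. For every fixed $p\ge1$,*
$$\mathbb P(\bar r\le p)\longrightarrow\mathbb P(G_p>\tau).$$
*If $\tau>0$, let $s_\tau$ solve $\sum_i(a_i-s_\tau)_+=\tau$. Then the eigenvalues of $\hat X$ converge in law to $\big((a_i-s_\tau)_+/\tau\big)_{i\ge1}$, and*
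$$d^{2/3}\Big(\frac{\|b\|_2}{\operatorname{tr}\bar X}-2\Big)\ \Longrightarrow\ s_\tau+\frac1{2\tau}\sum_i(a_i-s_\tau)_+^2 .$$

As $\tau\to0$, the last limit tends to the Tracy–Widom variable $a_1$.

For $m<d^2/4$, define $\theta\in(0,\pi/2)$ and $r$ by
$$m=\frac{4d^2}{3\pi}\int_0^\theta\sin^4\phi\,d\phi,\qquad r=\frac{2d}{\pi}\int_0^\theta\sin^2\phi\,d\phi. \tag{6}$$
When $m\ll d^2$, this gives $r\sim\frac2{3\pi}\big(\frac{15\pi}4\big)^{3/5}(m^3/d)^{1/5}$. As $m$ approaches $d^2/4$, it gives $r\sim d/2$.

**Theorem 14 (Gaussian regime).** *Suppose that $m/d^{1/3}\to\infty$ and $(d^2/4-m)/d\to\infty$. For every $x\in\mathbb R$,*
$$\mathbb P\Big(\bar r\le r+\frac x\pi\sqrt{\log r}\Big)\longrightarrow\Phi(x),$$
*where $\Phi$ is the standard normal distribution function.*

*Proof sketch of Theorems 13 and 14.* Near the edge of the spectrum, an eigenvalue $z_i>u$ contributes about $d(z_i-u)$ marks above $u$. This leads to the equation for $s_\tau$. For larger $m$, Stein's identity compares $J(u)$ with a continuous linear statistic of the eigenvalues. That statistic locates $\mu$ at $2\cos\theta$ to the order of one eigenvalue spacing. The rank then inherits the larger fluctuations of the eigenvalue counting function. The full proofs are in Appendices C and D.

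**Remark 15 (Rank-deficient initializations).** Theorem 21 of [1] assumes tightness and a regular feasible set. It asserts that the gradient flow of a merit function reaches a global minimizer from nearly feasible, rank-deficient initializations. Rank does not increase along that flow [1, Lemma 18]. When $\bar r=p$, the flow therefore fails from *every* rank-deficient initialization.

This situation is not rare. Take $p=2$ and a Gaussian $b$. Since $0<G_1<G_2$ almost surely, some $\tau>0$ satisfies $\mathbb P(G_1<\tau<G_2)>0$. With $m=\lfloor\tau d^{1/3}\rfloor$, Theorem 13 shows that $\mathbb P(\bar r=2)$ has a positive limit. The feasible set is almost surely regular, by Sard's theorem.

Feasible points of rank one also exist with high probability. Choose unit vectors $v_1,\dots,v_{3m}$ successively, with $v_j$ orthogonal to $v_i$ and $A_lv_i$ for all $i<j$ and all $l$. This is possible because $3m(m+1)<d$ for large $d$. The vectors $\mathcal A(v_jv_j^\top)$ are independent centered Gaussians, so they positively span $\mathbb R^m$ with probability tending to one [17]. If $b=\sum_jc_j\mathcal A(v_jv_j^\top)$ with $c_j\ge0$, then the column $\sum_j\sqrt{c_j}\,v_j$ is feasible.

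Thus the theorem in [1] needs at least the additional hypothesis $\bar r<p$. Its proof applies an almost-everywhere result on saddle avoidance to the rank-deficient matrices, which form a null set.

## VIII. Examples

Theorem 10 can be checked directly in the two extreme cases.

- If $m=1$, then $\mu=z_1$. This agrees with the solution for $b>0$. The problem is feasible exactly when $A_1$ has a positive eigenvalue, and then $\hat X$ is its leading eigenprojector.
- If $m=D$, then $\mu=z_d$, so the probability of feasibility is $\mathbb P(Z\succ0)$. This agrees with the fact that $\mathcal A^{-1}(b)$ has a uniformly random direction.

For the sizes $d=15$ and $m=30$ used in [1], formula (6) gives $r\approx4.8$, against the width $p=8$ chosen there.

## IX. Final Thoughts

Our proof uses orthogonal invariance and the independence of $b$ and $\mathcal A$. It does not cover planted models or rank-one measurements. Nor does it cover the precise ensemble in the experiment of [1], whose diagonal variance differs from that of the GOE by a factor of two. It would be interesting to know whether Theorems 13 and 14 hold for general Wigner measurements.

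Theorem 10 is also an identity in law for each $m$ separately. We do not know whether $Z$ and its marks can be constructed naturally from $(\mathcal A,b)$.

## Appendix A: Proof of Proposition 9

We rescale as in the proof of Lemma 8, so that the $A_l$ are standard Gaussian vectors in $\mathbb S$. This multiplies $\bar\mu$ and $\bar v$ by $\sqrt{d/2}$. By Lemma 3, we may take $b$ standard Gaussian. Let $\varphi_n$ denote the standard Gaussian density in dimension $n$.

**Step 1: The Kac–Rice formula.** For invertible $H\in\mathbb S$ and $\lambda\ne0$, define
$$F(H,\lambda)=\big(\mathcal A^*(\lambda)+H_--I_d,\ \ \mathcal A(H_+)-b\big).$$
By Lemma 3, $F$ has the single zero $(\bar X-\bar S,\bar\lambda)$ when (SDP) is feasible, and no zero otherwise. Here $\bar\lambda\ne0$ because $\bar X\ne0$ forces $\bar S$ to be singular.

The field $F$ is smooth and Gaussian, with a nondegenerate distribution at every point. For such a field, the intensity of zeros is the density of $F$ at $0$ times $\mathbb E[\,|\det F'|\mid F=0]$. Weights on the zeros may be inserted in this conditional expectation [16, Theorems 6.2 and 6.4, Proposition 6.5].

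Write
$$X=H_+,\quad S=H_-,\quad u=1/\|\lambda\|_2,\quad k=\operatorname{rank}X,\quad T=\operatorname{tr}X,\quad \kappa=\|X\|_F/T.$$
By rotation invariance, we may take $\lambda$ along the first coordinate axis. The intensity is then
$$u^D\varphi_D\big(u(I_d-S)\big)\ \mathbb E\Big[\varphi_m(\mathcal A(X))\,|\det F'|\ \Big|\ A_1=u(I_d-S)\Big]. \tag{7}$$

**Step 2: The Jacobian.** Let $v_i$ be the eigenvectors of $H$. Use the orthonormal basis of $\mathbb S$ formed by $v_iv_i^\top$ and $(v_iv_j^\top+v_jv_i^\top)/\sqrt2$. In this basis, the derivative $P$ of $H\mapsto H_+$ is diagonal. Its entries are the divided differences of $t\mapsto t_+$, which are the numbers $w_{ij}$ of Section IV. Hence
$$|\det F'|=\left|\det\begin{pmatrix}P-\mathrm{Id}&\mathcal A^*\\ \mathcal AP&0\end{pmatrix}\right|=\sum_{|\mathcal I|=m}w_{\mathcal I}\,\det(\mathcal A_{\mathcal I})^2, \tag{8}$$
where $\mathcal A_{\mathcal I}$ is the $m\times m$ submatrix of $\mathcal A$ with columns in $\mathcal I$. When all $w_{ij}<1$, this follows from a Schur complement and the Cauchy–Binet formula. The general case follows by continuity.

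**Step 3: The Gaussian expectation.** Fix $\mathcal I$ with $w_{\mathcal I}>0$. It contains every pair with $j\le k$ and no pair with $i>k$. The corresponding basis vectors therefore span a space that contains $X$, and the projection of $A_1$ onto that space is $u\sum_{i\le k}v_iv_i^\top$.

Let $\mathbf x\in\mathbb R^m$ be the coordinate vector of $X$, and let $\mathbf a$ be the first row of $\mathcal A_{\mathcal I}$. Then
$$\mathcal A(X)=\mathcal A_{\mathcal I}\mathbf x,\qquad\|\mathbf a\|_2^2=ku^2,\qquad\langle\mathbf a,\mathbf x\rangle=uT,\qquad\|\mathbf x\|_2=\kappa T. \tag{9}$$
The other $m-1$ rows are independent standard Gaussians.

The factor $\varphi_m(\mathcal A_{\mathcal I}\mathbf x)$ changes the covariance of each random row to $\Sigma=(I_m+\mathbf x\mathbf x^\top)^{-1}$, and contributes $(1+\kappa^2T^2)^{-1/2}$ per row. For rows with that covariance,
$$\mathbb E\det(\mathcal A_{\mathcal I})^2=(m-1)!\,\det\Sigma\cdot\mathbf a^\top\Sigma^{-1}\mathbf a=(m-1)!\,\frac{u^2(k+T^2)}{1+\kappa^2T^2}.$$
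This does not depend on $\mathcal I$. By (2) and (8), the expectation in (7) equals
$$q(H)\,\frac{(m-1)!}{(2\pi)^{m/2}}\,\frac{u^2(k+T^2)\,e^{-u^2T^2/2}}{(1+\kappa^2T^2)^{(m+1)/2}} .$$

Integrating over the direction of $\lambda$ replaces $d\lambda$ by $\sigma_mu^{-m-1}du$, where $\sigma_m$ is the area of the unit sphere in $\mathbb R^m$. We also substitute $S/u$ for $S$, which contributes $u^{m-D}$ by Lemma 6. With $c_m=\sigma_m(m-1)!\,(2\pi)^{-m/2}$, the left side of (i) becomes
$$\int_0^\infty\!du\int q(H)\,dH\ \psi\Big(\frac XT,\frac Su,u\Big)\,\varphi_D(uI_d-S)\ \frac{c_m\,u\,(k+T^2)\,e^{-u^2T^2/2}}{(1+\kappa^2T^2)^{(m+1)/2}} . \tag{10}$$

**Step 4: The radial integral.** We claim that, for $u>0$ and $\kappa\ge0$,
$$c_m\int_0^\infty\frac{T^{m-1}e^{-u^2T^2/2}}{(1+\kappa^2T^2)^{(m+1)/2}}\,dT=\int_0^\infty T^{m-1}e^{-uT-\kappa^2T^2/2}\,dT. \tag{11}$$
With $\mathbf g$ standard Gaussian in $\mathbb R^m$, the left side is
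$$(m-1)!\ \mathbb E\,\frac{u}{(u^2+\kappa^2\|\mathbf g\|_2^2)^{(m+1)/2}}.$$
Up to a constant, the fraction is the Poisson kernel at $\kappa\mathbf g$, namely $\int_{\mathbb R^m}e^{\mathrm i\kappa\langle\mathbf g,\xi\rangle-u\|\xi\|_2}d\xi$. Averaging over $\mathbf g$ and passing to polar coordinates proves (11) up to a factor depending only on $m$. That factor is one, since both sides equal $(m-1)!\,u^{-m}$ at $\kappa=0$.

Applying the operator $ku-\partial_u$ to (11) gives
$$\int_0^\infty T^{m-1}\,\frac{c_m\,u\,(k+T^2)\,e^{-u^2T^2/2}}{(1+\kappa^2T^2)^{(m+1)/2}}\,dT=\int_0^\infty T^{m-1}(ku+T)\,e^{-uT-\kappa^2T^2/2}\,dT.$$
Both $k$ and $\kappa$ are functions of $X/T$. By Lemma 6, we may therefore replace the last fraction in (10) by $(ku+T)e^{-uT-\kappa^2T^2/2}$.

Now put $Z=H+uI_d$. Since $\langle X,S\rangle=0$,
$$\varphi_D(uI_d-S)\,e^{-uT-\kappa^2T^2/2}=\varphi_D(Z),\qquad ku+T=\sum_{z_i>u}z_i .$$
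This proves (i).

**Step 5: The optimal value.** At a zero of $F$, we have $\bar v=\|\mathcal A(X/T)\|_2$. Insert a function of this quantity into (7), and integrate first against $T^{m-1}dT$. This turns $\varphi_m(\mathcal A(X))$ into a constant multiple of $\bar v^{-m}$. Given $(\hat X,\bar S,\bar\mu)$, the law of $\bar v$ is thus that of $\|\mathcal A_{\mathcal I}\mathbf x/T\|_2$ under the weight $\det(\mathcal A_{\mathcal I})^2\,\bar v^{-m}$.

Rotate the columns so that $\mathbf x$ lies along the first axis. By (9), the first column is $(u/\kappa,\mathbf g)$ with $\mathbf g$ standard Gaussian in $\mathbb R^{m-1}$. The rest of the first row has squared norm $u^2(k-\kappa^{-2})$.

Hence $\bar v^2=u^2+\kappa^2\eta$, where $\eta=\|\mathbf g\|_2^2$. For $m\ge2$, expanding along the first row and column gives
$$\mathbb E\big[\det(\mathcal A_{\mathcal I})^2\mid\mathbf g\big]=(m-1)!\,u^2\kappa^{-2}+(m-2)!\,u^2(k-\kappa^{-2})\,\eta .$$
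The cross term vanishes because it is odd in the remaining Gaussian block. Multiplying by $\bar v^{-m}$ and the $\chi^2_{m-1}$ density, and undoing the rescaling, gives (5). ∎

## Appendix B: Facts about the GOE

Let $\rho(x)=\sqrt{(4-x^2)_+}/(2\pi)$, and define
$$N(u)=\#\{i:z_i>u\},\qquad n(u)=d\int_u^\infty\rho,\qquad R(\omega)=\sum_i\frac1{\omega-z_i}-d\int\frac{\rho(x)\,dx}{\omega-x}.$$
The symbols $O_P$ and $o_P$ denote bounds in probability, and $C$ denotes absolute constants. We use the following known results.

- **(F1)** The points $d^{2/3}(z_i-2)$ converge in finite-dimensional distributions to the $a_i$. Finitely many of the $a_i$ have a joint density, and $a_i\to-\infty$ almost surely [18].
- **(F2)** Define $\gamma_j\in[-2,2]$ by $n(\gamma_j)=j$. For every $\epsilon>0$, we have $\max_j|z_j-\gamma_j|\le d^{-2/3+\epsilon}$ with probability tending to one [19].
- **(F3)** We have $\sup_u|\mathbb EN(u)-n(u)|\le C$ [20].
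- **(F4)** If $u=u(d)\in[0,2)$ and $n(u)\to\infty$, then $\pi(N(u)-n(u))/\sqrt{\log n(u)}$ converges in law to a standard normal. This combines the variance asymptotics of [21], their transfer to the GOE in [22], and (F3).
- **(F5)** We have $\mathbb E|R(x+\mathrm iy)|\le C/|y|$ for $|x|\le2$ and $y\ne0$.

For $|y|$ below a fixed constant, (F5) follows from the optimal local law [23, Theorem 1.1]. For larger $|y|$, (F3) and integration by parts give $|\mathbb ER|\le C/|y|$, and the Gaussian Poincaré inequality gives $\operatorname{Var}R\le C/y^4$.

We also write $M(u)=\mathbb E[J(u)\mid Z]$. Given $Z$, the count $J(u)$ is a sum of independent Bernoulli variables, so
$$\operatorname{Var}(J(u)\mid Z)\le M(u). \tag{12}$$

**Lemma 16 (Number of marks).** *Let $u=u(d)\in[0,2)$ and $\delta=2-u$. If $d\delta^{3/2}\to\infty$, then*
$$J(u)=Y(u)+O_P(d\delta),\qquad Y(u):=\frac{d^2}2\int x\,(x-u)_+\,\rho(x)\,dx .$$

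*Proof.* Note that $n(u)\asymp d\delta^{3/2}$ and $Y(u)\asymp d^2\delta^{5/2}\le C(d\delta)^2$. By (F1), the event $z_1\le2+\delta$ has probability tending to one. Put
$$L(u)=\frac d2\sum_iz_i(z_i-u)_+ .$$

*We first compare $M$ with $L$.* For a Lipschitz vector field $V$ and a standard Gaussian vector $\mathbf g$, the variable $\langle\mathbf g,V\rangle-\operatorname{div}V$ has mean zero and second moment $\mathbb E[\|V\|_2^2+\operatorname{tr}((\nabla V)^2)]$ [24]. Apply this with
$$\mathbf g=\sqrt{d/2}\,Z,\qquad V=\sqrt{d/2}\,f(Z),\qquad f(x)=\min\{(x-u)_+,2\delta\}.$$
The eigenvalues of $\nabla V$ are divided differences of $f$ and lie in $[0,1]$. Thus $\operatorname{tr}((\nabla V)^2)\le\operatorname{div}V$, and the second moment is at most
$$\frac d2\,\mathbb E\sum_i\big(f(z_i)^2+z_if(z_i)\big)\le Cd\delta\,\big(\mathbb EN(u)+1\big)\le C(d\delta)^2 .$$
Here we used (F3), and the bound $\mathbb E\sum_iz_i1_{z_i>3}=o(1)$ from Gaussian concentration. When $z_1\le2+\delta$, we have $\langle\mathbf g,V\rangle=L(u)$ and $\operatorname{div}V=M(u)$ almost surely. Hence $M(u)=L(u)+O_P(d\delta)$.

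*We next compare $L$ with $Y$.* Set
$$h_1(\omega)=\omega(\omega-u),\qquad h_2(\omega)=\frac{2\delta^2}{\omega-u}.$$
Then $h_1(u)=0$ and $h_1(2)=h_2(2)$. Let $h$ equal $h_1$ on $(u,2]$, $h_2$ on $(2,\infty)$, and zero elsewhere. By Cauchy's formula,
$$\sum_ih(z_i)-d\int h\rho=\frac1{2\pi\mathrm i}\Big(\oint_{\Gamma_1}h_1R\,d\omega+\int_{\Gamma_2}h_2R\,d\omega\Big).$$
Here $\Gamma_1$ is the counterclockwise boundary of $[u,2]\times[-\delta,\delta]$, and $\Gamma_2$ is the line $\operatorname{Re}\omega=2$ traversed downward. We combine the two integrands on their common segment.

With $y=\operatorname{Im}\omega$, the coefficient of $R$ is then $O(|y|)$ on all four sides of the rectangle. On the rest of $\Gamma_2$, it is at most $2\delta^2/|y|$ in modulus. By (F5), the displayed quantity has expected modulus at most $C\delta$.

By (F3), only $O_P(1)$ eigenvalues exceed $2$. When $z_1\le2+\delta$, each of them contributes $O(\delta)$ to $\sum_ih(z_i)$ and to $\sum_iz_i(z_i-u)_+$. Hence $L(u)=Y(u)+O_P(d\delta)$.

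These two comparisons give $M(u)=O_P((d\delta)^2)$. By (12), $J(u)=M(u)+O_P(d\delta)$, which completes the proof. ∎

## Appendix C: Proof of Theorem 13

For fixed $i\le k$, we first show that
$$\frac1d\sum_{j>k}\frac1{z_i-z_j}\longrightarrow1\quad\text{in probability}. \tag{13}$$
By (F1), each term with $j\le d^{1/10}$ is at most $1/(z_k-z_{k+1})=O_P(d^{2/3})$. These terms are negligible. For $j>d^{1/10}$, we have $2-\gamma_j\ge d^{-3/5}/C$, so (F2) gives $z_i-z_j=(1+o_P(1))(2-\gamma_j)$ uniformly. The resulting monotone Riemann sum converges to $\int\rho(x)(2-x)^{-1}dx=1$, which proves (13).

For $z_{k+1}\le u<z_k$, we have
$$M(u)=\frac{k(k+1)}2+\sum_{i\le k}(z_i-u)\sum_{j>k}\frac1{z_i-z_j}.$$
Fix $K$, and let $u$ be any level determined by $Z$. On the event $u\ge z_{K+1}$, (12) and (13) give
$$d^{-1/3}J(u)=d^{2/3}\sum_i(z_i-u)_++o_P(1). \tag{14}$$
With $u=z_{p+1}$, the right side converges in law to $G_p$, which has no atoms. Since $z_{p+1}>0$ with probability tending to one, Theorem 1 gives the first claim. Since $G_K\to\infty$ as $K\to\infty$, the problem is feasible with probability tending to one, and $\bar r=O_P(1)$.

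Now let $0<\epsilon<\tau$, and define $u_\pm$ by $d^{2/3}\sum_i(z_i-u_\pm)_+=\tau\mp\epsilon$. For large $K$, both levels exceed $z_{K+1}$ with limiting probability close to one. By (14), $u_-<\mu\le u_+$ with probability tending to one. Moreover, $d^{2/3}(u_+-u_-)\le2\epsilon$.

It follows that $d^{2/3}(\mu-2)$ converges in law to $s_\tau$, jointly with the rescaled eigenvalues. The lift is $O_P(1/d)$ and is negligible at this scale. Theorem 10 now gives the limit of the eigenvalues of $\hat X$. In particular, jointly with the above,
$$\kappa^2\Longrightarrow\tau^{-2}\sum_i(a_i-s_\tau)_+^2 .$$

Without its last factor, (5) is proportional to a mixture of the $\chi^2_{m-1}$ and $\chi^2_{m+1}$ densities, because $\bar r\kappa^2\ge1$. The last factor lies between $\exp(-m\eta/(d\bar\mu^2))$ and $1$. Since $m^2/d\to0$, it changes the mixture by $o_P(1)$ in total variation. Hence $\eta=(1+o_P(1))m$, and
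$$\bar v=\bar\mu+\frac{\kappa^2m}{2d}+o_P(d^{-2/3}).$$
This proves the last claim. ∎

## Appendix D: Proof of Theorem 14

Put $u_0=2\cos\theta$ and $\delta=2-u_0$. The substitution $x=2\cos\phi$ gives $n(u_0)=r$ and
$$-Y'(2\cos\phi)=\frac{2d^2}{3\pi}\sin^3\phi .$$
Since $Y(2)=0$, integration and (6) give $Y(u_0)=m$.

The first hypothesis implies $r\asymp d\delta^{3/2}\to\infty$. We also have $u_0r/\delta\to\infty$. This is clear when $u_0\ge1$. When $u_0\le1$, we have $r/\delta\asymp d$ and $d^2/4-m\asymp d^2u_0$, so it follows from the second hypothesis.

Choose $B\to\infty$ so slowly that $B=o(\sqrt{\log r})$ and the levels
$$u_\pm=u_0\pm B\delta/r$$
are positive. Between these levels, $2-u\sim\delta$, $-Y'\asymp dr$ and $-n'\asymp r/\delta$. Consequently,
$$Y(u_-)-m\asymp Bd\delta,\qquad m-Y(u_+)\asymp Bd\delta,\qquad n(u_-)-n(u_+)=O(B).$$

By Lemma 16, $J(u_-)\ge m>J(u_+)$ with probability tending to one. On that event, $0<u_-<\mu\le u_+$, and so
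$$N(u_+)\le\#\{i:z_i\ge\mu\}\le N(u_-).$$
The count $N(u_0)$ lies between the same bounds. By (F3), $\mathbb E[N(u_-)-N(u_+)]=O(B)$. Therefore
$$\#\{i:z_i\ge\mu\}=N(u_0)+o_P\big(\sqrt{\log r}\big).$$
Theorem 10 and (F4) complete the proof. ∎
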